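\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cg}{\mathcal G}
\newcommand{\cf}{\mathcal F}
\newcommand{\cc}{\mathcal C}
\newcommand{\e}{\mathrm e}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\newcommand{\kl}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\tr}{tr}

\title[A short proof for Kullback-Leibler aggregation]{A short proof of the
optimal exponential bounds for aggregation under the Kullback-Leibler loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the sharp oracle inequalities in deviation that Butucea, Delmas,
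Dutfoy and Fischer obtained for the aggregation of probability densities and
of spectral densities under the Kullback-Leibler loss. We derive both from one
convexity inequality and a direct estimate of a Laplace transform. The proof
is self-contained, concerns the same estimators and gives smaller constants.
For spectral densities it also reaches the Sobolev regularity $1/2$, and we
show that this exponent cannot be lowered.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In model selection aggregation, a problem which goes back to \cite{nem}, one
is given deterministic candidates $f_1,\dots,f_N$ for an unknown function $f$,
and observations $X=(X_1,\dots,X_n)$ whose law depends on $f$. The goal is an
estimator $\hat f$ whose loss is close to the smallest loss of a candidate.
Our loss is the generalized Kullback-Leibler divergence between non-negative
integrable functions:
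\[
 \kl{p}{q}=\int p\log(p/q)-\int p+\int q .
\]
We seek a sharp oracle inequality in deviation, that is, constants $\alpha$
and $\beta$ such that:
\begin{equation}\label{eq:oracle}
 \P\left(\kl{f}{\hat f}-\min_{1\le k\le N}\kl{f}{f_k}
 >\frac{\beta(\log(N)+x)+\alpha}{n}\right)<\e^{-x}
 \quad\text{for all } x>0 .
\end{equation}

For probability densities, the progressive mixtures of \cite{catoni} and
\cite{yang} achieve the rate $\log(N)/n$ in expectation, and this rate is
optimal by \cite{lecue}. Bounds in deviation call for other procedures, as
\cite{audibert} showed in regression. One of them is $Q$-aggregation,
developed in \cite{rigollet} and \cite{drz} for fixed design, extended to
strongly convex losses with random design in \cite{lr}, and localized in
\cite{mvz}. It is applied to densities with the $L^2$ loss in \cite{bellec1}
and to affine estimators in \cite{bellec2}. Recently, \cite{clmqz} gave
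Kullback-Leibler bounds in deviation with no boundedness assumption, for
another estimator and when $f$ is one of the candidates.

Butucea, Delmas, Dutfoy and Fischer \cite{bddf} apply $Q$-aggregation to the
logarithms of the candidates. Their two theorems establish \eqref{eq:oracle}
for the density of an i.i.d.\ sample (Theorem 3.6) and for the spectral
density of a stationary Gaussian sequence (Theorem 3.10). They first express
the concavity of each criterion through Bregman identities. They then bound
the resulting divergences by an inequality of \cite{bs}, recombine them by a
bias-variance decomposition, and apply concentration inequalities for bounded
variables and for Gaussian quadratic forms. The spectral case also uses the
stability of the Sobolev space $W_r$, $r>1/2$, under exponentiation, which is
proved in three cases with Leibniz's rule and fractional product estimates.

We give a shorter proof of both theorems. It rests on three observations.
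\begin{enumerate}
\item Let $R(u)$ be the excess loss at a displacement $u$ from the best
candidate. The first order condition for the weights leaves only
$2R(u)-R'(u)u$ to be bounded, and this expression does not change when a
quadratic form is subtracted from $R$. Plain convexity then handles both
procedures, in place of the Bregman identities, the inequality of \cite{bs}
and the bias-variance decomposition.
\item For densities, the loss and the log-Laplace transform of the noise are
increments of the same function, up to linear terms. One two-sided bound on
its second derivative controls both, so Bernstein's inequality is not needed.
\item The whole bias of the periodogram is controlled by Sobolev seminorms of
order $1/2$, whatever the value of $r$. At that order, exponentiation is
handled by an exact formula, so the stability of $W_r$ is not needed.
\end{enumerate}
With $L$ and $K$ the bounds imposed in \cite{bddf} on $f$ and on the
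candidates, the constants compare as follows (see Remark \ref{rem:compare} for
$\cc_r$ and $C(r,L)$):
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c}
 & \text{in \cite{bddf}} & \text{Theorems \ref{theo:D} and \ref{theo:S}}\\
\hline
\text{density, }\beta\ (\alpha=0) & 2\e^{6K+2L}+4K/3 & 2\e^{3K+L}\\
\text{spectral density, }\beta & 4(K\e^L+\e^{2L+3K}) & 4(K\e^L+\e^{2L+K})\\
\text{spectral density, }\alpha & 4KC(r,L)/\cc_r &
   2K\min\big(C(r,L),\,L\e^L/\cc_r\big)/\cc_r
\end{array}
\]
The spectral result also extends to bounded logarithms of regularity $1/2$,
and, with other constants, to candidates with no smoothness. The optimality of
the order $(\log(N)+x)/n$ is the subject of separate propositions in
\cite[Section 4]{bddf}, which we do not revisit.

Several ideas are borrowed. The general plan, a deterministic reduction to the
$N$ candidates followed by an exponential bound, is the usual one for
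$Q$-aggregation, see \cite{drz,lr,bellec1,bddf}. The closest argument to
Proposition \ref{prop:main} is in \cite[Section 4]{bellec2}, where the first
order condition is used directly for the quadratic loss. Reading the second
derivative of a log-Laplace transform as a variance is classical, and so is
the Gaussian computation, see \cite[Lemma 2.2 and Example 2.12]{blm}. The
exact formula in the third observation is due to Douglas \cite{douglas}. We
use it as \cite{bddf} use an equivalent seminorm in their easiest case,
$1/2<r<1$.

Section \ref{sec:not} fixes the notation. Section \ref{sec:proc} recalls the
two procedures and proves the general inequality, which Section \ref{sec:app}
applies to the two models. Section \ref{sec:lower}, which the proofs do not
use, shows that the exponent $1/2$ is optimal. Two short Fourier computations
are placed in the Appendix.

\section{Notations}\label{sec:not}

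Fix a reference probability density $h$ on $\R^d$. Norms and integrals are
taken over $\{h>0\}$, and $\norm{u}=(\int u^2h)^{1/2}$. We call $u$
\emph{centered} if $\int uh=0$. The integral of $u$ against a function or a
measure $Q$ is written $\sca{u}{Q}$.

Let $\cg$ be the set of functions $\e^gh$ with $g$ bounded and measurable. The
target $f=\e^gh$ and the candidates $f_k=\e^{g_k}h$, $1\le k\le N$, always
belong to $\cg$. Their centered logarithms are:
\[
 t=g-\int gh \quad\text{and}\quad t_k=g_k-\int g_kh .
\]
Let $k^*$ be an index minimizing $\kl{f}{f_k}$. The data enter through a
finite random measure $I_n$, which will be the empirical measure or the
periodogram. Finally, $\Lambda^+$ is the simplex of probability vectors in
$\R^N$, and $e_1,\dots,e_N$ are its vertices.

\section{Convex aggregation for the Kullback-Leibler divergence}

\subsection{Aggregation procedures}\label{sec:proc}

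Each procedure of \cite{bddf} is described by bounded functions
$v_1,\dots,v_N$ and a smooth functional $\Phi$. For $\lambda\in\Lambda^+$,
write $v_\lambda=\sum_k\lambda_kv_k$.

\subsubsection{Density functions}
When $f$ and the $f_k$ are probability densities, take:
\begin{equation}\label{eq:D}
 v_k=t_k,\qquad \Phi(v)=\log\int \e^vh,\qquad
 f_\lambda=\e^{v_\lambda-\Phi(v_\lambda)}h .
\end{equation}

\subsubsection{Non-negative functions}
When the total mass is free, take:
\begin{equation}\label{eq:S}
 v_k=g_k,\qquad \Phi(v)=\int \e^vh,\qquad f_\lambda=\e^{v_\lambda}h .
\end{equation}

\subsubsection{A common inequality}
In both cases $f_{e_k}=f_k$, and $\kl{f}{f_\lambda}$ equals
$\Phi(v_\lambda)-\sca{v_\lambda}{f}$ plus a term free of $\lambda$. The
aggregate is $\hat f=f_{\hat\lambda}$, where $\hat\lambda$ maximizes over
$\Lambda^+$ the penalized likelihood (see \cite[(14) and (29)]{bddf}):
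\[
 H_n(\lambda)=\sca{v_\lambda}{I_n}-\frac12\,\Phi(v_\lambda)
 -\frac12\sum_{k=1}^N\lambda_k\Phi(v_k).
\]
In each application we shall find $c>0$ such that:
\begin{equation}\label{eq:convex}
 v\mapsto\Phi(v)-\frac c2\norm{v}^2
 \quad\text{is convex on }\{v_\lambda;\ \lambda\in\Lambda^+\}.
\end{equation}
A maximizer exists by compactness. Under \eqref{eq:convex}, $\Phi$ is strictly
convex on this set, so all maximizers give the same $v_{\hat\lambda}$ almost
everywhere. Thus $\hat f$ is well defined, even without the linear
independence of the $v_k$ assumed in \cite{bddf}. We set:
\[
 \Delta=\kl{f}{\hat f}-\kl{f}{f_{k^*}},\qquad
 \ell_k=v_k-v_{k^*},\qquad \xi_k=\sca{\ell_k}{I_n-f}.
\]

\begin{prop}\label{prop:main}
Under \eqref{eq:convex}, we have:
\begin{equation}\label{eq:det}
 \Delta\le\max_{1\le k\le N}\Big(\xi_k-\frac c4\norm{\ell_k}^2\Big).
\end{equation}
Consequently, \eqref{eq:oracle} holds for any $\alpha\ge0$ and $\beta>0$ such
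that:
\begin{equation}\label{eq:laplace}
 \beta\log\E\big[\e^{n\xi_k/\beta}\big]\le\frac{cn}4\norm{\ell_k}^2+\alpha
 \quad\text{for all } 1\le k\le N .
\end{equation}
\end{prop}

\begin{proof}
Let $R(u)=\Phi(v_{k^*}+u)-\Phi(v_{k^*})-\sca{u}{f}$ and
$\hat u=\sum_k\hat\lambda_k\ell_k$, so that $\Delta=R(\hat u)$. Up to a
constant, the value of $-2H_n$ at $\theta\hat\lambda+(1-\theta)e_{k^*}$ is:
\[
 R(\theta\hat u)+\theta\sum_k\hat\lambda_k\big(R(\ell_k)-2\xi_k\big).
\]
On $[0,1]$ this function of $\theta$ is smallest at $\theta=1$, so its
derivative there is non-positive:
\begin{equation}\label{eq:first}
 R'(\hat u)\hat u\le\sum_k\hat\lambda_k\big(2\xi_k-R(\ell_k)\big).
\end{equation}
By \eqref{eq:convex}, $F(u)=R(u)-\frac c2\norm{u}^2$ is convex on the convex
hull of the $\ell_k$, which contains $\ell_{k^*}=0$. The tangent inequality
$F(\hat u)-F'(\hat u)\hat u\le F(0)=0$ and Jensen's inequality give:
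\begin{equation}\label{eq:second}
 2R(\hat u)-R'(\hat u)\hat u=2F(\hat u)-F'(\hat u)\hat u\le F(\hat u)
 \le\sum_k\hat\lambda_k\Big(R(\ell_k)-\frac c2\norm{\ell_k}^2\Big).
\end{equation}
The sum of \eqref{eq:first} and \eqref{eq:second} reads
$2\Delta\le\sum_k\hat\lambda_k(2\xi_k-\frac c2\norm{\ell_k}^2)$, which proves
\eqref{eq:det}.

Bounding a maximum of exponentials by their sum, we get
$\E[\e^{(n\Delta-\alpha)/\beta}]\le N$ from \eqref{eq:det} and
\eqref{eq:laplace}. Markov's inequality, in the form $\P(Y>y)<\E[Y]/y$ for
$Y>0$, gives \eqref{eq:oracle} with $y=N\e^x$.
\end{proof}

\subsection{Applications}\label{sec:app}

It remains to check \eqref{eq:convex} and \eqref{eq:laplace} in each model.

\subsubsection{Probability density estimation}

Let $\cf^D(L)$ be the set of probability densities in $\cg$ whose centered
logarithm is bounded by $L$ in absolute value. Here
$I_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. The next statement contains Theorem 3.6
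of \cite{bddf}.

\begin{theo}\label{theo:D}
Let $K,L>0$, $f\in\cf^D(L)$ and $f_1,\dots,f_N\in\cf^D(K)$. If
$X_1,\dots,X_n$ are independent with density $f$, then the aggregate built
from \eqref{eq:D} satisfies \eqref{eq:oracle} with $\alpha=0$ and
$\beta=2\e^{3K+L}$.
\end{theo}

\begin{proof}
Let $u,v$ be bounded and centered. The first two derivatives of $\Phi$ at $v$
in the direction $u$ are the mean and the variance of $u$ under the density
$p_v=\e^{v-\Phi(v)}h$:
\[
 \Phi'(v)u=\sca{u}{p_v},\qquad
 \Phi''(v)(u,u)=\min_{a\in\R}\int(u-a)^2p_v .
\]
We have $0\le\Phi(v)\le\norm{v}_\infty$, the lower bound by Jensen's
inequality. Hence $\e^{-2\norm{v}_\infty}h\le p_v\le\e^{\norm{v}_\infty}h$.
Since $\min_a\int(u-a)^2h=\norm{u}^2$, this gives:
\begin{equation}\label{eq:hess}
 \e^{-2\norm{v}_\infty}\norm{u}^2\le\Phi''(v)(u,u)
 \le\e^{\norm{v}_\infty}\norm{u}^2 .
\end{equation}
The left inequality gives \eqref{eq:convex} with $c=\e^{-2K}$.

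Next, $f=p_t$, and $\norm{t+s\ell_k}_\infty\le L+K$ for $0\le s\le1/\beta$,
because $\norm{\ell_k}_\infty\le2K$ and $\beta\ge2$. By independence, Taylor's
formula and the right inequality of \eqref{eq:hess}:
\begin{align*}
 \beta\log\E\big[\e^{n\xi_k/\beta}\big]
 &=n\beta\big(\Phi(t+\ell_k/\beta)-\Phi(t)-\Phi'(t)\ell_k/\beta\big)\\
 &\le\frac{n\,\e^{L+K}}{2\beta}\norm{\ell_k}^2=\frac{cn}4\norm{\ell_k}^2 .
\end{align*}
This is \eqref{eq:laplace} with $\alpha=0$.
\end{proof}

\subsubsection{Spectral density estimation}\label{sec:spec}

Now $h$ is the uniform density on $[-\pi,\pi]$. For $\ell\in L^2(h)$, $j\in\Z$
and $r>0$, set:
\[
 a_j(\ell)=\int\ell(y)\e^{-ijy}h(y)\,dy
 \quad\text{and}\quad
 \{\ell\}_r^2=\sum_{j\in\Z}|j|^{2r}|a_j(\ell)|^2 .
\]
For $\ell$ real, even and bounded, the Toeplitz matrix
$T_n(\ell)=(a_{j-m}(\ell))_{1\le j,m\le n}$ is real and symmetric. Its
operator and Frobenius norms satisfy (see Section \ref{sec:toep}):
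\begin{equation}\label{eq:toep}
 \norm{T_n(\ell)}_{\rm op}\le\norm{\ell}_\infty
 \quad\text{and}\quad
 \norm{T_n(\ell)}_{\rm F}^2\le n\norm{\ell}^2 .
\end{equation}

We observe $n$ consecutive terms of a centered stationary Gaussian sequence
with spectral density $f=\e^gh$. The covariance at lag $j$ is
$\int f(y)\e^{ijy}dy$, so $X$ has covariance matrix $\Sigma=T_n(\e^g)$. We
take for $I_n$ the periodogram:
\[
 I_n(y)=\frac1{2\pi n}\Big|\sum_{j=1}^nX_j\e^{ijy}\Big|^2,
 \quad\text{so that}\quad n\sca{\ell}{I_n}=X^TT_n(\ell)X .
\]
The following lemma, proved in Section \ref{sec:douglas}, ensures that the
constant $\alpha$ below is finite.

\begin{lem}\label{lem:exp}
For every bounded real $g$, we have
$\{\e^g\}_{1/2}\le\e^{\norm{g}_\infty}\{g\}_{1/2}$.
\end{lem}

\begin{theo}\label{theo:S}
Let $K,L>0$. Assume that $g,g_1,\dots,g_N$ are even, have finite seminorm
$\{\cdot\}_{1/2}$, and satisfy $\norm{g}_\infty\le L$ and
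$\norm{g_k}_\infty\le K$. In the Gaussian model above, the aggregate built
from \eqref{eq:S} satisfies \eqref{eq:oracle} with:
\[
 \beta=4\big(K\e^L+\e^{2L+K}\big)
 \quad\text{and}\quad
 \alpha=2\{\e^g\}_{1/2}\max_{1\le k\le N}\{g_k\}_{1/2}.
\]
\end{theo}

\begin{rem}\label{rem:compare}
This contains Theorem 3.10 of \cite{bddf}. There $r>1/2$, the functions are
even, $\norm{g}_{2,r}\le L/\cc_r$ and $\norm{g_k}_{2,r}\le K/\cc_r$, where
$\norm{\ell}_{2,r}^2=\norm{\ell}^2+\{\ell\}_r^2$ and
$\cc_r^2=\sum_{j\ne0}|j|^{-2r}$. We have
$\sum_{j\in\Z}(1+|j|^{2r})^{-1}\le\cc_r^2$, since the terms with $|j|\le1$
contribute $2$ to each side. The Cauchy-Schwarz inequality then gives
$\norm{\ell}_\infty\le\sum_j|a_j(\ell)|\le\cc_r\norm{\ell}_{2,r}$. Also
$\{\ell\}_{1/2}\le\norm{\ell}_{2,r}$. So our hypotheses hold, and Lemma
\ref{lem:exp} gives:
\[
 \alpha\le2KL\e^L/\cc_r^2 .
\]
The constant $C(r,L)$ of \cite{bddf} is by definition an upper bound for
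$\norm{\e^\ell}_{2,r}$ over the ball $\norm{\ell}_{2,r}\le L$. This ball
contains $g$ as $\cc_r\ge1$. Hence $\alpha\le2KC(r,L)/\cc_r$ as well,
whichever upper bound is chosen.
\end{rem}

\begin{proof}[Proof of Theorem \ref{theo:S}]
The function $z\mapsto\e^z-\e^{-K}z^2/2$ is convex on $[-K,K]$, so
\eqref{eq:convex} holds with $c=\e^{-K}$. Fix $k$ and write $\ell=\ell_k$ and
$\xi=\xi_k$.

\smallskip
\noindent\emph{First step: the fluctuation.}
Let $\eta_1,\dots,\eta_n$ be the eigenvalues of
$\Sigma^{1/2}T_n(\ell)\Sigma^{1/2}$. By \eqref{eq:toep} we have
$\norm{\Sigma}_{\rm op}\le\e^L$, and then $|\eta_j|\le2K\e^L$ and
$\sum_j\eta_j^2\le n\e^{2L}\norm{\ell}^2$. The variable $n(\xi-\E[\xi])$ has
the law of $\sum_j\eta_j(Z_j^2-1)$, with $Z_j$ independent standard Gaussian
variables. For $|z|<1$, the power series of the logarithm gives
$-\log(1-z)-z\le z^2/(2-2|z|)$. Therefore, for any $\beta>4K\e^L$:
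\begin{equation}\label{eq:fluct}
 \beta\log\E\big[\e^{n(\xi-\E[\xi])/\beta}\big]
 =\frac\beta2\sum_{j=1}^n
  \left(-\log\Big(1-\frac{2\eta_j}\beta\Big)-\frac{2\eta_j}\beta\right)
 \le\frac{n\e^{2L}\norm{\ell}^2}{\beta-4K\e^L}.
\end{equation}
For the $\beta$ of the statement, the right-hand side is $cn\norm{\ell}^2/4$.

\smallskip
\noindent\emph{Second step: the bias.}
Summing along diagonals,
$\tr(T_n(\ell)\Sigma)=\sum_{|j|<n}(n-|j|)a_j(\ell)a_j(\e^g)$. By Parseval's
identity, $\sca{\ell}{f}=\sum_ja_j(\ell)a_j(\e^g)$. As
$n\E[\xi]=\tr(T_n(\ell)\Sigma)-n\sca{\ell}{f}$, the Cauchy-Schwarz inequality
gives:
\begin{equation}\label{eq:bias}
 n\E[\xi]=-\sum_{j\in\Z}\min(|j|,n)\,a_j(\ell)a_j(\e^g)
 \le\{\ell\}_{1/2}\{\e^g\}_{1/2}\le\alpha .
\end{equation}
Adding \eqref{eq:fluct} and \eqref{eq:bias} gives \eqref{eq:laplace}.
\end{proof}

\begin{rem}
The assumption $\{g_k\}_{1/2}<\infty$ can be dropped. Using
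$\min(|j|,n)\le\sqrt{n|j|}$ in the identity of \eqref{eq:bias}, we get:
\[
 n\E[\xi]\le\sqrt n\,\norm{\ell}\,\{\e^g\}_{1/2}
 \le\frac{cn}8\norm{\ell}^2+\frac2c\{\e^g\}_{1/2}^2 .
\]
For $\beta=4K\e^L+8\e^{2L+K}$, the right-hand side of \eqref{eq:fluct} is
$cn\norm{\ell}^2/8$. By Lemma \ref{lem:exp}, \eqref{eq:oracle} then holds with
this $\beta$ and $\alpha=2\e^{2L+K}\{g\}_{1/2}^2$.
\end{rem}

\section{Lower bound}\label{sec:lower}

In the setting of Section \ref{sec:spec}, let $\P_f$ be the law of $X$ under
the spectral density $f$. Below regularity $1/2$, no procedure has a remainder
of order $1/n$, even if $N=2$ and one of the candidates is the true spectral
density.

\begin{prop}
Let $0<r<1/2$, $0<\varepsilon\le1/2$ and $n\ge1$. There are even functions
$f_1,f_2\in\cg$, with $\norm{g_k}_\infty\le2\varepsilon$ and
$\{g_k\}_r\le2\varepsilon$, such that every non-negative integrable estimator
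$\tilde f$ based on $X$ satisfies:
\[
 \max_{k=1,2}\P_{f_k}\left(\kl{f_k}{\tilde f}\ge
 \frac{\varepsilon^2}{8n^{2r}}\right)\ge\frac12 .
\]
\end{prop}

\begin{proof}
Set $\delta=\varepsilon n^{-r}$, $G_k(y)=\log(1+(-1)^k\delta\cos y)$ and
$g_k(y)=G_k(ny)$. Both $|G_k|$ and $|G_k'|$ are at most $2\delta$. Hence
$\norm{g_k}_\infty\le2\varepsilon$ and
$\{g_k\}_r=n^r\{G_k\}_r\le n^r\norm{G_k'}\le2\varepsilon$.

From $\log z\le z-1$ at $z=\sqrt{q/p}$, we have
$\kl pq\ge\int(\sqrt p-\sqrt q)^2$. Together with the triangle inequality and
$(\sqrt{1+z}-\sqrt{1-z})^2\ge z^2$ for $|z|\le1$, this gives:
\[
 \kl{f_1}{\tilde f}+\kl{f_2}{\tilde f}
 \ge\frac12\int\big(\sqrt{f_1}-\sqrt{f_2}\big)^2\ge\frac{\delta^2}4 .
\]
So for each value of $X$, one of the two losses is at least $\delta^2/8$. The
matrices $T_n(\e^{g_1})$ and $T_n(\e^{g_2})$ are both the identity. Thus
$\P_{f_1}=\P_{f_2}$, and the claim follows.
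\end{proof}

\section{Appendix}

\subsection{Results on Toeplitz matrices}\label{sec:toep}
We check the classical bounds \eqref{eq:toep}. For $z\in\R^n$, the polynomial
$P(y)=\sum_jz_j\e^{ijy}$ satisfies $z^TT_n(\ell)z=\int\ell|P|^2h$ and
$z^Tz=\int|P|^2h$, which gives the first bound. The squared entries of any row
of $T_n(\ell)$ sum to at most $\sum_j|a_j(\ell)|^2=\norm{\ell}^2$, which gives
the second.

\subsection{Proof of Lemma \ref{lem:exp}}\label{sec:douglas}
Extend $\ell\in L^2(h)$ periodically. Parseval's identity, first in $y$ and
then in $z$, gives Douglas's formula:
\[
 \iint\frac{|\ell(y+z)-\ell(y)|^2}{|\e^{iz}-1|^2}\,h(y)h(z)\,dy\,dz
 =\sum_{j\ne0}|a_j(\ell)|^2\int\Big|\sum_{m=0}^{|j|-1}\e^{imz}\Big|^2h(z)\,dz
 =\{\ell\}_{1/2}^2 .
\]
Apply it to $\e^g$ and to $g$, and compare the integrands using
$|\e^a-\e^b|\le\e^{\max(a,b)}|a-b|$. \qed

\end{document}
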